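# The Information Capacity of Resolution-Wise Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Resolution-wise regression predicts a histogram with $2^d$ cells by fitting a logistic regression to every product of the first $d$ signed binary digits of the response, using one common set of $r$ features. We study how much information such a model can express. If the regressions are correctly specified, with limits of diverging coefficients allowed, the mutual information between the predictors and the response cell is at most $\log_2(1+r^2)+\log_2 e$ bits, for any depth, design and noise. For suitable dependent predictors, the method's own binary patterns attain the leading term $2\log_2 r$ in that limit. If the resolution probabilities stay a fixed distance from zero and one, the capacity falls to $\log_2 r+O(1)$. For two-way models in independent predictors of depth $d_X$, it is then $2d_X+O(1)$, regardless of the number of predictors. Without any model assumption, the $j$th best regression improves on a coin flip by at most $r(r+1)/j$ bits, which is sharp up to a constant for real-valued features.

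**KEYWORDS:** Binary expansion; Data heterogeneity; Hadamard matrix; Logistic regression; Mutual information

## 1. Introduction

Data from a population with hidden subgroups can be described by

$$Y=\sum_{t=1}^T m_t(X)\,1\{Z=t\}+\varepsilon, \tag{1}$$

where the label $Z$ is unobserved and $\varepsilon$ is an error. A conditional mean says little about such data. The natural target is the conditional distribution, which can have a peak for each subgroup.

Building on Zhang (2019), Li et al. (2022) proposed resolution-wise regression for this purpose. The method regresses products of binary digits of the response, called resolutions, on products of digits of the predictors, called patterns. It then converts the fitted values into a histogram. Their consistency theorem treats a fixed response depth $d$, and increasing $d$ is intended to give finer predictions.

All $2^d-1$ regressions, however, use the same screened set of $r$ patterns. We ask how concentrated a conditional distribution can be under this restriction, and how much another basis could help. We measure concentration by the mutual information between $X$ and the response cell, and call its largest possible value the *capacity*.

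The closest earlier result concerns a response cell that is a function of $X$. The logits must then reproduce the signs of a Hadamard matrix, and Forster (2002) showed that this needs $r\gtrsim 2^{d/2}$. A tensor construction uses $3^{d/2}$ features (see Alon, Moran, and Yehudayoff 2016). Forster's bound does not extend automatically to approximate fits: if a fixed fraction of sign errors is tolerated, $d^{O(\sqrt d)}$ features suffice (Bindua et al. 2026).

Other lower bounds for shared features treat the squared loss (Kamath, Montasser, and Srebro 2020), convex losses under norm constraints (Malach and Shalev-Shwartz 2020), or short, randomly assigned output codes (Daniely, Sabato, and Shalev-Shwartz 2012). Within binary expansion statistics, Brown, Zhang, and Meng (2023) compared linear and logistic models for a single binary response. These works do not bound the information in a noisy conditional distribution.

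In this article we prove such a bound, with no dependence on $d$, and construct examples that match it. The following table gives the resulting capacities in bits. The constants in the middle column depend on the distance of the probabilities from zero and one.

| Features | Resolution probabilities bounded away from 0 and 1 | Diverging coefficients allowed |
|---|---|---|
| $r$ real-valued features | $\log_2 r+O(1)$ | $2\log_2 r+O(1)$ |
| $r$ binary patterns | $\log_2 r+O(1)$ | $2\log_2 r+O(\sqrt{\log r})$ |
| All main effects and two-way patterns of $q\ge2$ independent predictors | $2d_X+O(1)$ | Between $2d_X$ and $6d_X+22$ |

We also treat misspecified models. In particular, the fitted histogram cannot have tall bars at a fixed fraction of the training points unless $r\gtrsim 2^{d/2}$, whatever features and penalties are used.

Section 2 introduces the model and two tools, and Section 3 treats independent predictors. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the Appendix.

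## 2. Methodology

### 2.1. Resolutions and Shared Features

Let $Y$ be continuous, put $N=2^d$, and let $Y_d\in\{0,1\}^d$ list the first $d$ digits of its CDF transformation. Thus $Y_d$ is uniform, which is the only property of it that we use. Up to sign, the resolutions are $w_b(Y_d)$ for $b\ne0$, where $w_b(y)=(-1)^{b\cdot y}$. Define

$$e_b(x)=\mathbb E\{w_b(Y_d)\mid X=x\}.$$

The cell probabilities and their divergence from the uniform distribution are

$$p(y\mid x)=\frac1N\sum_b e_b(x)w_b(y),\qquad 
\chi^2(x)=N\sum_y p(y\mid x)^2-1=\sum_{b\ne0}e_b(x)^2 .$$

By Jensen's inequality, the mutual information in bits satisfies

$$I(X;Y_d)\le \mathbb E\log_2\{1+\chi^2(X)\}\le\log_2\{1+\mathbb E\chi^2(X)\}. \tag{2}$$

Let $V$ be the span of $r\ge1$ square-integrable functions of $X$, which we call features. They may be screened patterns, splines or anything else, and an intercept counts as one feature. Unmarked norms and inner products refer to $L^2$ under the law of $X$, and $\log$ is the natural logarithm.

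**Lemma 1.** If $\Pi$ is the orthogonal projection onto a space of functions of $X$ of dimension at most $r$, then $\sum_b\|\Pi e_b\|^2\le r$.

*Proof of Lemma 1.* The variables $w_b(Y_d)$ are orthonormal, and $\langle e_b,v\rangle=\mathbb E\{w_b(Y_d)v(X)\}$. Bessel's inequality gives $\sum_b\langle e_b,v\rangle^2\le\|v\|^2$. Sum over an orthonormal basis of the space. $\square$

### 2.2. Reweighting the Features

A linear probability model has $e_b\in V$, so Lemma 1 gives $\mathbb E\chi^2(X)\le r$. A logistic model can exceed this when its logits have heavy tails. The next lemma controls those tails by downweighting a small part of the population.

**Lemma 2.** For every $\kappa>0$ there is a measurable function $s$ with values in $[0,1]$ such that

$$P\{s(X)<1\}\le r/\kappa,\qquad \sup_x|s(x)f(x)|^2\le\kappa\|sf\|^2\quad\text{for all }f\in V.$$

For finitely supported $X$, this is Theorem 2 of Cohen et al. (2015). The Appendix gives a proof for general distributions. It is essential below that one function $s$ serves every resolution.

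### 2.3. Sharing Features Between Resolutions

We next construct features that can each be used by many resolutions. Write $d=a+a'$, and split $y=(y_1,y_2)$ and $b=(b_1,b_2)$ accordingly. For a set $\mathcal L\subseteq\{0,1\}^a$, choose injections

$$c:\mathcal L\to\mathbb Z^D,\qquad z:\{0,1\}^{a'}\to\mathbb Z^D,$$

with images $C$ and $S$.

**Lemma 3.** There are $|C+S|$ functions $\phi_i$ on $\{0,1\}^d$ such that, whenever $b_1\in\mathcal L$, some linear combination $f_b$ of them satisfies $w_bf_b>0$ everywhere. If $C$ lies on a sphere centered at the origin and $0\notin\mathcal L$, the $\phi_i$ can be chosen with values in $\{0,\pm1\}$ and mean zero.

*Proof of Lemma 3.* Put $K=2^{a+1}$. For $i\in C+S$, define

$$\phi_i(y)=K^{-|c(l)|^2}w_l(y_1)\quad\text{if }i=c(l)+z(y_2)\text{ for some }l\in\mathcal L,$$

$$\beta_{b,i}=K^{2c(b_1)\cdot i}\,w_{b_2}(v)\quad\text{if }i=c(b_1)+z(v)\text{ for some }v.$$

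Each is zero otherwise. Injectivity makes $l$ and $v$ unique. Let $f_b=\sum_i\beta_{b,i}\phi_i$, fix $y$, and put

$$\Theta=K^{2c(b_1)\cdot z(y_2)+|c(b_1)|^2}.$$

Only indices $i=c(l)+z(y_2)$ contribute to $f_b(y)$. Such a term has absolute value at most $\Theta K^{-|c(l)-c(b_1)|^2}$. The term with $l=b_1$ has $v=y_2$ and equals $\Theta w_b(y)$. The other terms total at most $2^a\Theta/K=\Theta/2$ in absolute value. Hence $w_b(y)f_b(y)>0$.

On a sphere, the factor $K^{-|c(l)|^2}$ is constant and can be removed. If $0\notin\mathcal L$, averaging over $y_1$ shows that every $\phi_i$ has mean zero. $\square$

To obtain binary patterns, we need a large set $C$ on a sphere for which $C+S$ is small. We will use the pigeonhole construction that Behrend (1946) introduced for sets without arithmetic progressions.

## 3. Multivariate Extensions

With $q$ predictors, Li et al. (2022) retain main effects and two-way interactions. The number of patterns then grows with $q$, and so does the bound in Lemma 1. Independence removes this growth.

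Let the predictors be independent and continuous, each expanded to depth $d_X$, and put $M=2^{d_X}$. Let $V_2$ be the span of the constant and all main-effect and two-way patterns, with orthogonal projection $\Pi_2$. Hypercontractivity on a product of uniform $M$-point spaces (O'Donnell 2014, chap. 10) gives

$$\|f\|_4^2\le 9M\|f\|^2\qquad(f\in V_2). \tag{3}$$

The usual duality argument then yields the following bound.

**Lemma 4.** With sums that include $b=0$,

$$\sum_b\|\Pi_2e_b\|^2\le 9M\Big(\sum_b\|e_b\|^2\Big)^{1/2}.$$

*Proof of Lemma 4.* The function $h_y=Np(y\mid\cdot)$ is nonnegative and has mean one. Hölder's inequality and (3) give

$$\|\Pi_2h_y\|^2=\langle h_y,\Pi_2h_y\rangle\le3\sqrt M\,\|h_y\|_{4/3}\|\Pi_2h_y\|.$$

Since $\|h_y\|_{4/3}^2\le\|h_y\|_1\|h_y\|$, it follows that $\|\Pi_2h_y\|^2\le9M\|h_y\|$. Average over $y$, and apply the Cauchy–Schwarz inequality and Parseval's identity. $\square$

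## 4. Theoretical Studies

### 4.1. Capacity of the Model

**Assumption 1.** For every $b\ne0$, the function $e_b$ is an $L^2$ limit of functions $\tanh(f/2)$ with $f\in V$.

A logistic regression with logit $f$ has conditional mean $\tanh(f/2)$. Assumption 1 therefore covers model (6) of Li et al. (2022), together with its limits under complete or partial separation.

**Theorem 1.** Under Assumption 1, for every $u>0$,

$$P\{\chi^2(X)>u\}\le\frac{r^2}{u}, \tag{4}$$

and

$$I(X;Y_d)\le\log_2(1+r^2)+\log_2e. \tag{5}$$

Both bounds remain true if $\tanh(t/2)$ is replaced by any odd, nondecreasing $G:\mathbb R\to[-1,1]$ such that $G(t)/t$ is nonincreasing for $t>0$.

The last condition includes the probit link. If $Y_d$ is a function of $X$, then $\chi^2=N-1$, and (4) reduces to the Forster-type bound $r^2\ge N-1$. The next theorem shows that the coefficient 2 of $\log_2r$ cannot be lowered, even for main effects with $d_X=1$.

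**Theorem 2.** Let $r\ge2$.

(a) There are $r$ marginally uniform, possibly dependent predictors, a response and a depth $d$ such that Assumption 1 holds for the span of the $r$ leading-digit patterns, and

$$I(X;Y_d)\ge2\log_2r-11\sqrt{\log_2r}.$$

(b) With $r$ real-valued features, Assumption 1 can hold with $I(X;Y_d)>2\log_2r-4$. For every $d$ with $N\ge r^2$, it can also hold with

$$P\{\chi^2(X)=N-1\}\ge\frac{r^2}{16N}.$$

### 4.2. Bounded Probabilities and Independent Predictors

**Assumption 2.** For some $0<\theta<1$, we have $|e_b|\le\theta$ for all $b\ne0$.

This is Assumption 4 of Li et al. (2022), with one constant for all resolutions. Write $\gamma=\operatorname{artanh}(\theta)/\theta$.

**Assumption 3.** The predictors are independent and continuous, and $V\subseteq V_2$.

**Theorem 3.** Suppose that Assumption 1 holds.

(a) Under Assumption 2, $I(X;Y_d)\le\log_2(1+\gamma^2r)$.

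(b) Under Assumptions 2 and 3, $I(X;Y_d)\le2d_X+4\log_2(3\gamma)$.

(c) Under Assumption 3, $I(X;Y_d)\le6d_X+22$.

(d) Suppose that $2^k\ge4/\theta^2$, and let $V$ be spanned by the $2^k-1$ patterns formed from $k$ independent predictor digits. Then some response satisfies Assumptions 1 and 2 with $d=2k$ and $I(X;Y_d)=k$.

Taking $k=\lfloor\log_2(r+1)\rfloor$ and $k=2d_X$ in (d) shows that (a) and (b) are sharp up to additive constants depending on $\theta$. In (c), the value $2d_X$ is attained when $Y_d$ lists the digits of two predictors. Thus, under independence, more predictors and greater response depth cannot raise the capacity beyond the order of $d_X$.

### 4.3. Misspecified Models and the Fitted Histogram

We now drop all three assumptions. Define the logistic risk and the best gain over a coin flip, in bits, by

$$R_b(f)=\mathbb E\log\{1+e^{-w_b(Y_d)f(X)}\},\qquad 
\Gamma_b=1-\frac{\inf_{f\in V}R_b(f)}{\log2}.$$

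Order the gains for $b\ne0$ as $\Gamma_{(1)}\ge\dots\ge\Gamma_{(N-1)}$.

**Theorem 4.** For every joint distribution, every $V$ and every $1\le j<N$,

$$\Gamma_{(j)}\le\frac{r(r+1)}{j}.$$

Conversely, if $X=Y_d$ and $r\ge2$, there are $r$ real-valued features for which $\Gamma_{(j)}\ge\min\{1/2,\ r^2/(64j)\}$ for all $j$ simultaneously.

Given fitted logits $\hat f_b\in V$, put $\hat e_b=\tanh(\hat f_b/2)$, as in the Appendix of Li et al. (2022). Their optimization (9) takes $\hat p(\cdot\mid x)$ to be a probability vector $\pi$ minimizing

$$\sum_{b\ne0}\Big|\sum_y w_b(y)\pi_y-\hat e_b(x)\Big|. \tag{6}$$

Let $\Delta_b=\max\{R_b(\hat f_b)-\log2,0\}$ and $\Delta=N^{-1}\sum_{b\ne0}\Delta_b$. Thus $\Delta=0$ if no regression does worse than a coin flip.

**Theorem 5.** Every measurable solution of (6) satisfies

$$\mathbb E\max_y\hat p(y\mid X)\le\frac{10(r+1)}{\sqrt N}+4\sqrt\Delta. \tag{7}$$

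Theorem 5 applies to the empirical distribution of any training sample whose ranks fill the $N$ cells equally. A lasso solution has empirical risk at most that of the zero vector, so $\Delta=0$ there. The bound then holds deterministically, for every penalty and for features chosen from the data. For a new observation, it applies conditionally on the training sample, and $\Delta$ is at most the average excess risk of the fits within $V$.

## 5. Examples

**Example 1 (Subgroups with small noise).** In model (1), suppose that $\mathbb E\varepsilon^2\le\sigma^2$ and that the marginal density of $Y$ is at most $A$. If $|\varepsilon|<1/(AN)$, the CDF transformation of $Y$ is within $1/N$ of that of some $m_t(X)$. It then lies in one of at most $3T$ cells determined by $X$. Markov's inequality and (7) give

$$\mathbb E\,\mathrm{TV}\{\hat p(\cdot\mid X),p(\cdot\mid X)\}\ge1-(AN\sigma)^2-3T\Big\{\frac{10(r+1)}{\sqrt N}+4\sqrt\Delta\Big\}.$$

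For fixed $A$ and $T$, the total variation error tends to one when $r^2\ll N\ll1/\sigma$ and $\Delta\to0$. This holds even if the true functions $m_t$ are among the features.

**Example 2 (Crossing lines).** Let $X$ be uniform on $[0,1]$. Given $X$, let $Y=X$ with probability $\rho\in(0,1)$ and $Y=1-X$ otherwise. Write $X_d$ for the first $d$ digits of $X$. Then $e_b=w_b(X_d)$ if $b$ has even weight, and $e_b=(2\rho-1)w_b(X_d)$ if $b$ has odd weight.

For $\rho=1/2$, Theorem 1 shows that Assumption 1 requires $r^2\ge N/2-1$. Lemma 3, with $C$ and $S$ intervals, shows that $r=O(\sqrt N)$ suffices. For $\rho\ne1/2$, the $N/2$ logits of odd weight are finite, nonzero and orthogonal. They must belong to $V$, so $r\ge N/2$. Unequal subgroup sizes can therefore remove the quadratic saving.

**Example 3 (Cumulative indicators).** Let $Y=m(X)+\sigma\eta$, where $m(X)$ is continuous and $\eta$ is independent logistic noise. Every indicator $1\{Y\le t\}$ follows a logistic regression on the two features $1$ and $m(X)$. Yet $I(X;Y_d)\to d$ as $\sigma\to0$. The ceiling in Theorem 1 thus comes from coding the response by resolutions.

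## 6. Conclusion

With $r$ shared features, resolution-wise regression can express at most $2\log_2r+O(1)$ bits about the response, at any depth and in any basis. Binary patterns already reach the leading term. Bounding the resolution probabilities away from zero and one halves it.

The examples that attain the factor 2 have a noiseless response cell and require diverging coefficients. We do not claim that screening and the lasso would recover them. For exactly specified models with finite but unrestricted coefficients, our results place the capacity only between $\log_2r-O(1)$ and $2\log_2r+O(1)$. We also do not know whether the loss of order $\sqrt{\log r}$ for binary patterns is necessary.

## Appendix

**Proof of Lemma 2:** Let $\phi$ be the vector of features. For $\eta>0$ and a weight function $\omega$ with values in $[0,1]$, define

$$\Sigma_\eta(\omega)=\mathbb E(\omega\phi\phi^T)+\eta I_r,\qquad 
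T_\eta\omega=\min\Big\{1,\frac{\kappa}{\phi^T\Sigma_\eta(\omega)^{-1}\phi}\Big\},$$

with $T_\eta\omega=1$ where $\phi=0$. This map is nondecreasing in both $\omega$ and $\eta$. Its iterates starting from $\omega=1$ therefore decrease to a limit $\omega_\eta$ that is nondecreasing in $\eta$. By dominated convergence, $\omega_\eta$ is a fixed point.

Put $\tau=\omega_\eta\phi^T\Sigma_\eta(\omega_\eta)^{-1}\phi$. Then $\tau\le\kappa$, with equality wherever $\omega_\eta<1$. Taking a trace gives $\mathbb E\tau\le r$, so $P(\omega_\eta<1)\le r/\kappa$. For $f=\beta^T\phi$, the Cauchy–Schwarz inequality gives, at every point,

$$\omega_\eta f^2\le\tau\,\beta^T\Sigma_\eta(\omega_\eta)\beta\le\kappa\{\mathbb E(\omega_\eta f^2)+\eta|\beta|^2\}.$$

Let $\eta\downarrow0$ and set $s^2=\lim\omega_\eta$. The last inequality passes to the limit, and $\{s<1\}$ is the increasing union of the events $\{\omega_\eta<1\}$. $\square$

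**Proof of Theorem 1:** Apply Lemma 2 with $\kappa=u/r$, and let $\Pi$ project onto $sV=\{sf:f\in V\}$. We claim that every $f\in V$ satisfies

$$|G(f)|\le\sqrt\kappa\,\|\Pi G(f)\|\quad\text{on }\{s=1\}. \tag{8}$$

Put $g=sf$ and $\alpha=\sup|g|$, so that $\alpha\le\sqrt\kappa\|g\|$. If $\alpha=0$, then $f=0$ on $\{s=1\}$ and (8) holds. Otherwise, the conditions on $G$ give

$$G(f)g=G(|f|)|g|\ge G(|g|)|g|\ge G(\alpha)g^2/\alpha.$$

Since $g\in sV$, taking expectations yields

$$G(\alpha)\|g\|^2/\alpha\le\langle\Pi G(f),g\rangle\le\|\Pi G(f)\|\,\|g\|.$$

Hence $G(\alpha)\le\sqrt\kappa\|\Pi G(f)\|$. On $\{s=1\}$ we have $|f|\le\alpha$, which proves (8).

Neither $s$ nor $\Pi$ depends on $f$. We may therefore pass to the limit in Assumption 1 along an almost surely convergent subsequence. By Lemma 1,

$$\chi^2(X)=\sum_{b\ne0}e_b(X)^2\le\kappa\sum_{b\ne0}\|\Pi e_b\|^2\le\kappa r=u$$

almost surely on $\{s=1\}$. The complement has probability at most $r/\kappa=r^2/u$, which proves (4). Finally,

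$$\mathbb E\log(1+\chi^2)\le\int_0^\infty\frac{\min(1,r^2/u)}{1+u}\,du=\log(1+r^2)+r^2\log(1+r^{-2}).$$

The last term is at most one, and (5) follows from (2). $\square$

**Proof of Theorem 2:**

(a) Put $\ell=\log_2r$. If $\ell<22$, the asserted bound is nonpositive and an independent response suffices. Otherwise, let $t\ge4$ be the largest integer with $t^2+t+2\le\ell$.

Take $S=\{0,\dots,2^t-1\}^t$ and $a'=t^2$. The squared norm takes at most $t2^{2t}\le2^{3t}$ values on $S$. Some sphere centered at the origin thus contains at least $2^a$ points of $S$, where $a=t^2-3t$. Let $\mathcal L=\{0,1\}^a\setminus\{0\}$, and choose $C$ among these points. Then $|C+S|\le2^{t^2+t}$ and $d=2t^2-3t$.

Let $\phi_i$ be the $\{0,\pm1\}$-valued functions of Lemma 3, and let $\xi$ be a fair sign independent of $Y$. Consider the variables

$$\phi_i(Y_d)\pm\xi\,1\{\phi_i(Y_d)=0\}\quad(i\in C+S),\qquad w_{(0,b_2)}(Y_d)\quad(b_2\ne0).$$

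There are at most $2^{t^2+t+2}\le r$ of them, and each is a sign with mean zero. Call them $A_1,\dots,A_r$, adding independent fair signs if needed. With independent uniform variables $U_j$ on $[0,1)$, set

$$X_j=(1+A_j)/4+U_j/2.$$

Each $X_j$ is uniform, and its leading-digit pattern is $A_j$.

The span of these patterns contains every $\phi_i(Y_d)$ and every resolution with $b_1=0$. By Lemma 3, each resolution is therefore the sign of a nonvanishing $f_b\in V$. Hence $Y_d$ is a function of $X$, and $e_b=\lim_{k\to\infty}\tanh(kf_b/2)$. Since $\ell<t^2+3t+4$ and $4\le t\le\sqrt\ell$,

$$I(X;Y_d)=2t^2-3t>2\ell-9t-8\ge2\ell-11\sqrt\ell.$$

(b) Let $a\ge0$ be the largest integer with $2^{a+1}\le r$, and put $d_0=2a$. Then

$$r^2/16<2^{d_0}\le r^2/4. \tag{9}$$

Apply Lemma 3 with $D=1$, $a'=a$, $\mathcal L=\{0,1\}^a$ and $C=S=\{0,\dots,2^a-1\}$. It gives at most $r-1$ features that represent the sign of every $w_b$ on $\{0,1\}^{d_0}$, including $w_0$.

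For $d>d_0$, split $Y_d=(Y',Y'')$, where $Y'$ has $d_0$ digits, and split $b=(b',b'')$ likewise. If $X=Y'$, then $e_b=w_{b'}(X)$ when $b''=0$, and $e_b=0$ otherwise. Assumption 1 holds, and the information is $d_0>2\log_2r-4$.

For the second assertion, $N\ge r^2$ implies $d>d_0$. Let $X=Y'$ if $Y''=0$, and let $X$ take a new value $*$ otherwise. Extend the features by zero at $*$, and add $1\{X=*\}$. Away from $*$ we have $e_b=w_{b'}(X)$, and the added feature fits $e_b(*)$ separately. Thus Assumption 1 holds. On $\{Y''=0\}$ we have $\chi^2=N-1$, and this event has probability $2^{d_0}/N>r^2/(16N)$. $\square$

**Proof of Theorem 3:**

(a) Under Assumption 2, the logits in Assumption 1 converge in probability to $2g$, where $g=\operatorname{artanh}e_b$. A finite-dimensional space is closed under this convergence, so $g\in V$. Moreover, $e_b^2\le e_bg$ and $|g|\le\gamma|e_b|$. For the projection $\Pi$ onto any closed space containing $V$,

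$$\|e_b\|^2\le\langle\Pi e_b,g\rangle\le\gamma\|\Pi e_b\|\,\|e_b\|. \tag{10}$$

Projecting onto $V$ and using Lemma 1 gives $\mathbb E\chi^2\le\gamma^2r$. Now apply (2).

(b) Put $Q=\sum_b\|e_b\|^2=1+\mathbb E\chi^2$. By (10), $\|e_b\|\le\gamma\|\Pi_2e_b\|$, and this also holds for $b=0$ because $\gamma\ge1$. Lemma 4 gives $Q\le9M\gamma^2\sqrt Q$. Therefore $Q\le(3\gamma)^4M^2$, and (2) proves the claim.

(c) We adapt the argument of Gotsman and Linial (1994) for threshold functions. Let $G(t)=\tanh(t/2)$. For nonzero $f\in V_2$, put $\alpha=\|f\|$ and $v=|f|/\alpha$. Then

$$|G(f)|\le G(\alpha)\max(1,v),\qquad G(f)f/\alpha\ge G(\alpha)v^2/(1+v).$$

The first inequality gives $\|G(f)\|\le\sqrt2\,G(\alpha)$. By (3), $\mathbb Ev^3\le\|v\|\,\|v\|_4^2\le9M$. The second inequality and Cauchy–Schwarz then give

$$\|\Pi_2G(f)\|\ge G(\alpha)\,\mathbb E\frac{v^2}{1+v}\ge\frac{G(\alpha)}{\mathbb E\{v^2(1+v)\}}\ge\frac{G(\alpha)}{1+9M}.$$

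Hence $\|G(f)\|\le15M\|\Pi_2G(f)\|$, and this passes to the limits $e_b$. Repeat the proof of (b) with $15M$ in place of $\gamma$, noting that $4\log_245<22$.

(d) Identify $\{0,1\}^k$ additively with the field of $2^k$ elements. The functions $w_b$ become its additive characters. Let $W$ be the element formed by the predictor digits, and let $\zeta$ be uniform and independent of $X$. Set

$$Y_d=(\zeta,\ W+\zeta^3).$$

Then $Y_d$ is uniform and $I(X;Y_d)=2k-k=k$. Also,

$$e_b=c_b\,w_{b_2}(W),\qquad c_b=\mathbb E\{w_{b_1}(\zeta)w_{b_2}(\zeta^3)\}.$$

If $b\ne0$ and $b_2=0$, then $c_b=0$. Weil's bound (Lidl and Niederreiter 1997, Theorem 5.38) states that the sum of a nontrivial additive character over the values of a cubic polynomial on this field is at most $2\cdot2^{k/2}$ in absolute value. For $b_2\ne0$, it gives $|c_b|\le2^{1-k/2}\le\theta$. The logit is $2\operatorname{artanh}(c_b)w_{b_2}(W)\in V$, so both assumptions hold. $\square$

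**Proof of Theorem 4:** For $g\in V$,

$$\log2-R_b(2g)=\mathbb E(e_bg-\log\cosh g). \tag{11}$$

For $|\psi|\le1$, the convex conjugate of $\log\cosh$ satisfies

$$\sup_t(\psi t-\log\cosh t)=\sum_{k\ge1}\frac{\psi^{2k}}{2k(2k-1)}\le\psi^2\log2. \tag{12}$$

Apply Lemma 2 with $\kappa=j/r$, and let $\Pi$ project onto $sV$. By Lemma 1, fewer than $j$ indices have $\|\Pi e_b\|^2>1/\kappa$. For any other index, Lemma 2 gives $|\Pi e_b|\le1$. The function

$$\psi_b=(1-s)e_b+s\,\Pi e_b$$

then takes values in $[-1,1]$. Since $e_b-\Pi e_b$ is orthogonal to $sV$, we have $\langle\psi_b,g\rangle=\langle e_b,g\rangle$ for all $g\in V$. By (11), (12) and convexity of the square,

$$\Gamma_b\le\mathbb E\psi_b^2\le\mathbb E(1-s)+\|\Pi e_b\|^2\le\frac{r+1}{\kappa}=\frac{r(r+1)}j.$$

For the converse, take $d_0$ and the features $\phi_i$ from the proof of Theorem 2(b). If $d\le d_0$, fixing the surplus digits at zero gives $\Gamma_b=1$ for all $b$. Otherwise, split $Y_d=(Y',Y'')$ as before, and let $J$ count the leading zeros of $Y''$. Use the features $L^J\phi_i(Y')$, where $L$ is large.

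Let $0\le k\le d-d_0$, and suppose that $b''$ vanishes after position $k$. Consider

$$f=L^{J-k+1/2}f_{b'}(Y').$$

The event $\{J\ge k\}$ has probability $2^{-k}$, and on it $w_{b''}(Y'')=1$. As $L\to\infty$, we have $w_bf\to\infty$ on this event and $f\to0$ elsewhere. The sample space is finite, so one large $L$ gives $\Gamma_b\ge2^{-k-1}$ for all such pairs $(k,b)$. For each $k$ there are $2^{d_0+k}-1$ such nonzero indices.

Given $j$, take the least $k\ge0$ with $2^{d_0+k}>j$. If $k=0$, then $\Gamma_{(j)}\ge1/2$. Otherwise, (9) gives $\Gamma_{(j)}\ge2^{d_0}/(4j)>r^2/(64j)$. $\square$

**Proof of Theorem 5:** Put $g=\hat f_b/2$ and $\tau=\tanh(g/2)$. Then $\hat e_b=2\tau/(1+\tau^2)$, and

$$\tfrac12\log\cosh g-\log\cosh(g/2)=\tfrac12\log(1+\tau^2)\ge\frac{\tau^2}{2(1+\tau^2)}\ge\frac{\hat e_b^2}{8}.$$

Applying (11) to both $g/2$ and $g$ gives

$$\Gamma_b\log2\ge\log2-R_b(g)\ge\tfrac12\{\log2-R_b(\hat f_b)\}+\tfrac18\|\hat e_b\|^2.$$

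Thus $\|\hat e_b\|^2\le8\Gamma_b\log2+4\Delta_b$. By Theorem 4 and $\sum_{j<N}j^{-1/2}\le2\sqrt N$,

$$\sum_{b\ne0}\mathbb E|\hat e_b|\le4.71\sqrt{r(r+1)N}+2N\sqrt\Delta. \tag{13}$$

Let $v_b=\sum_yw_b(y)\hat p(y\mid X)$. Comparing with the uniform vector in (6) shows that $\sum_{b\ne0}|v_b-\hat e_b|\le\sum_{b\ne0}|\hat e_b|$. Hadamard inversion then gives

$$\max_y\hat p(y\mid X)\le\frac{1+\sum_{b\ne0}|v_b|}{N}\le\frac{1+2\sum_{b\ne0}|\hat e_b|}{N}.$$

Taking expectations and using (13), with $\sqrt{r(r+1)}\le r+1/2$, proves (7). $\square$

## References

Alon, N., Moran, S., and Yehudayoff, A. (2016), "Sign Rank Versus VC Dimension," arXiv:1503.07648.

Behrend, F. A. (1946), "On Sets of Integers Which Contain No Three Terms in Arithmetical Progression," *Proceedings of the National Academy of Sciences*, 32, 331–332.

Bindua, R., Hatami, H., Karimi, H., and Robere, R. (2026), "Lower Bounds for Approximate Sign Rank," arXiv:2605.01038.

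Brown, B., Zhang, K., and Meng, X.-L. (2023), "BELIEF in Dependence: Leveraging Atomic Linearity in Data Bits for Rethinking Generalized Linear Models," arXiv:2210.10852.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015), "Uniform Sampling for Matrix Approximation," in *Innovations in Theoretical Computer Science*, arXiv:1408.5099.

Daniely, A., Sabato, S., and Shalev-Shwartz, S. (2012), "Multiclass Learning Approaches: A Theoretical Comparison with Implications," arXiv:1205.6432.

Forster, J. (2002), "A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity," *Journal of Computer and System Sciences*, 65, 612–625.

Gotsman, C., and Linial, N. (1994), "Spectral Properties of Threshold Functions," *Combinatorica*, 14, 35–50.

Kamath, P., Montasser, O., and Srebro, N. (2020), "Approximate Is Good Enough: Probabilistic Variants of Dimensional and Margin Complexity," arXiv:2003.04180.

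Li, J., Zhang, W., Wang, P., Li, Q., Zhang, K., and Liu, Y. (2022), "Nonparametric Prediction Distribution from Resolution-Wise Regression with Heterogeneous Data," *Journal of Business & Economic Statistics*, DOI: 10.1080/07350015.2022.2115498.

Lidl, R., and Niederreiter, H. (1997), *Finite Fields* (2nd ed.), Cambridge: Cambridge University Press.

Malach, E., and Shalev-Shwartz, S. (2020), "When Hardness of Approximation Meets Hardness of Learning," arXiv:2008.08059.

O'Donnell, R. (2014), *Analysis of Boolean Functions*, Cambridge: Cambridge University Press.

Zhang, K. (2019), "BET on Independence," *Journal of the American Statistical Association*, 114, 1620–1637.
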